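# STOCHASTIC GLOBAL OPTIMIZATION IN HIGH DIMENSION: MULTI LEVEL METHODS ON RANDOM SECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform sampling needs $1/\theta$ points on average to enter a basin of relative volume $\theta$. We start local searches instead from the minima of the objective function on random low dimensional sections of the feasible region. Suppose that, for every $k$, a $k$-dimensional section carries on average at most $aD^k$ minima (minimal level set components), and that these can be located. On an ellipsoid or a simplex, each basin of volume $\theta$ is then entered after $O(\theta^{-1+1/D^2}\sqrt{\log(1/\theta)})$ local searches in expectation, uniformly in the dimension. On the ball this exponent is optimal under the stated hypothesis. On a box a smaller power is saved. All polynomials of fixed degree satisfy the hypothesis. For them, in exact arithmetic, the global phase also saves a power in function evaluations and running time.

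## 1. INTRODUCTION

We consider the global optimization problem

$$\min_{x\in S} f(x), \tag{1}$$

where $f$ is continuous and $S$ is an ellipsoid, a simplex or a box of dimension $n$. Volume, denoted by $m$, is normalized so that $m(S)=1$. Let $C(x)$ be the connected component of $\{z\in S \mid f(z)\le f(x)\}$ that contains $x$. We are given a local search procedure $P$ which, started at $x$, returns a local minimum in $C(x)$, as every strictly descent procedure does. A *basin* of a local minimum $x^*$ is a component of a set $\{f<y\}$ in which $x^*$ is the only local minimum. A search started there must find $x^*$.

Multistart applies $P$ to every point of a uniform sample. Multi Level Single Linkage [Rinnooy Kan & Timmer 1985] skips a point if a better one lies within a critical distance. For fixed $f$ it eventually finds every local minimum while searching from a vanishing fraction of the sample. In high dimension this saving comes very late. For $N=e^{o(n)}$ points in the unit cube, the critical distance is about $\sqrt{n/(2\pi e)}$, while all mutual distances are about $\sqrt{n/6}$, so nothing is linked. Rinnooy Kan and Timmer regarded the dependence on $n$ as the main weakness of their methods, and suggested that a different approach might remove it. Later linkage methods [Locatelli & Schoen 1999; Larson & Wild 2018] are also analyzed for fixed $n$.

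This paper gives such an approach. Its starting point is that a function with exponentially many local minima may have few on a section of small dimension, whereas a section meets a small set far more often than a point does. Under the hypothesis of the abstract, stated precisely in (9), the second effect outweighs the first by a power of the volume. For example, on a ball of any dimension, a basin of volume $\theta$ costs $\theta^{-3/4}$ local searches if $f$ is a cubic polynomial and $\theta^{-8/9}$ if it is a quartic, up to a factor $O(\sqrt{\log(1/\theta)})$. Like that of Multi Level Single Linkage, our guarantee concerns basins, not the possibly larger regions of attraction.

Optimization over random subspaces is not new. It is used in [Wang et al. 2016] for functions of few effective variables. In [Cartis et al. 2021] the probability of meeting a ball of near optimal points is estimated, with bounds that depend on $n$ unless the effective dimension is low. The rate in [Gupta et al. 2026] depends on a gap parameter which is not estimated there. We need bounds for sets of arbitrary shape in terms of volume alone. Their Euclidean relatives are the inequalities for mean projections of convex bodies (see [Milman & Yehudayoff 2020]) and of more general sets [Karasev et al. 2026].

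In Section 2 we prove these bounds. In Section 3 we describe Section Multistart, determine its cost, and show that the exponent is optimal on the ball. For ellipsoids and simplices we also give a linkage method for a given sample, in which the probability of starting a search tends to 0 uniformly in $n$. Section 4 treats the implementation for polynomials and contains concluding remarks.

## 2. RANDOM SECTIONS

After an affine transformation, $S$ is the unit ball, the standard simplex or $[-1,1]^n$. A *section* is a continuous map $\psi$ from a compact manifold into $S$. It *meets* a set if its image does. We write $\sigma$ for the uniform distribution on a unit sphere $\mathbb S^q\subset\mathbb R^{q+1}$, $\Phi$ for the standard normal distribution function, and $c,c_0,c_1,\dots$ for positive absolute constants.

The ball and the simplex are images of a sphere under a map $\Psi$ that carries $\sigma$ to $m$. For the ball, $q=n+1$ and $\Psi$ deletes two coordinates. For the simplex, $q=2n+1$ and $\Psi(z)_i=z_{2i-1}^2+z_{2i}^2$. Let $G$ be a $(q+1)\times(k+1)$ matrix of independent standard normal variables. In these two cases, a random *$k$-section* is the restriction of $\Psi$ to the unit sphere of the range of $G$.

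We need a comparison lemma in the line of [Borell 1985]. The case $\rho=\kappa$ is due to [Neeman 2014], extending [Isaksson & Mossel 2012]. We adapt Neeman's argument.

**LEMMA 1.** *Let $\rho$ and $\kappa$ be $r\times r$ correlation matrices with $|\rho_{ij}|\le\kappa_{ij}$. Let $X_1,\dots,X_r$ be jointly normal centered vectors with $\mathrm E X_iX_j^T=\rho_{ij}I$, and let $Y\sim N(0,\kappa)$. If $B$ is a Borel set with $\Pr(X_1\in B)\le\Phi(\tau)$, then*

$$\Pr(X_i\in B\text{ for all }i)\le\Pr(Y_i\le\tau\text{ for all }i).$$

PROOF. Both sides behave continuously if $\rho$ and $\kappa$ are mixed with the same small multiple of the identity. (For the left side, approximate $1_B$ in $L^1$ by continuous functions.) So assume that $\kappa$ is nonsingular.

Let $F$ be the distribution function of $Y$, with subscripts denoting derivatives. Then $F_{ij}\ge0$ for $i\ne j$. The density $p$ of $Y$ satisfies $\sum_j\kappa_{ij}\partial_jp=-y_ip$. Integrating in the variables other than $y_i$ gives

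$$F_{ii}+y_iF_i=-\sum_{j\ne i}\kappa_{ij}F_{ij}.$$

Define $J$ by $J(\Phi(y_1),\dots,\Phi(y_r))=F(y)$. Then $J_{ij}=F_{ij}/(\Phi'(y_i)\Phi'(y_j))$ for $i\neq j$, and $J_{ii}=(F_{ii}+y_iF_i)/\Phi'(y_i)^2$.

Realize the $X_i$ as the values at time 1 of $\rho$-correlated Brownian motions $W_i$. Let $M_i$ be the martingale with final value $\epsilon+(1-2\epsilon)1_B(X_i)$, and write $dM_i=\langle\xi_i,dW_i\rangle$. Put $y_i=\Phi^{-1}(M_i)$ and $\zeta_i=\xi_i/\Phi'(y_i)$. By Itô's formula, the drift of $J(M_1,\dots,M_r)$ is

$$-\tfrac12\sum_{i<j}F_{ij}\left(\kappa_{ij}\|\zeta_i\|^2+\kappa_{ij}\|\zeta_j\|^2-2\rho_{ij}\langle\zeta_i,\zeta_j\rangle\right)\le0 .$$

Hence $J(1-\epsilon,\dots,1-\epsilon)\Pr(X_i\in B\text{ for all }i)\le J(M(0))$. Now let $\epsilon\to0$. □

**THEOREM 1.** *Let $A\subset\mathbb S^q$ be a Borel set with $\sigma(A)\ge\theta=1-\Phi(\tau)$, where $\tau>0$, and let $k\ge1$. The range of $G$ meets $A$ with probability at least $\frac12\Pr(\chi^2_{k+1}>\tau^2)$. If $k=2j+1$ and $\ell=\log(1/(2\theta))$, this is at least*

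$$\theta\sum_{i=0}^j\ell^i/i!\,. \tag{2}$$

PROOF. For $u\in\mathbb S^k$ put

$$Y(u)=\Big(\gamma+\sum_{\alpha,\beta=0}^k\gamma_{\alpha\beta}u_\alpha u_\beta\Big)\Big/\sqrt2,$$

with independent standard normal coefficients. The covariance of $Y(u)$ and $Y(v)$ is $\frac12(1+\langle u,v\rangle^2)\ge|\langle u,v\rangle|$. Apply Lemma 1 to $Gu_i$ and $Y(u_i)$, where $u_1,u_2,\dots$ is dense in $\mathbb S^k$ and $B$ is the complement of the cone over $A$. Letting $r\to\infty$, we find that the required probability is at least $\Pr(\max Y>\tau)$.

On the sphere, $Y$ is a quadratic form, almost surely with distinct eigenvalues. Its critical points are the unit eigenvectors. At the two belonging to the $i$-th largest eigenvalue, $\det(-\nabla^2Y)$ has sign $(-1)^{i-1}$. Let $Q$ be the sum of these signs over the critical points with $Y>\tau$. Then $Q$ is 0 or 2, and it is 0 unless $\max Y>\tau$. Thus $\Pr(\max Y>\tau)\ge\frac12\mathrm EQ$.

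We compute $\mathrm EQ$, which is an instance of the Euler characteristic formula of [Adler & Taylor 2007]. At $u=(1,0,\dots,0)$ the gradient of $Y$ is standard normal, and

$$-\nabla^2Y=(Y+Y')I-W,\qquad Y'=\frac{\gamma_{00}-\gamma}{\sqrt2},\qquad W_{\alpha\beta}=\frac{\gamma_{\alpha\beta}+\gamma_{\beta\alpha}}{\sqrt2}\quad(\alpha,\beta\ge1).$$

The gradient, $Y$, $Y'$ and $W$ are independent. Only involutions contribute to the expansion of $\mathrm E\det(yI-W)$, which therefore equals $\mathrm E(y+\mathrm iY'')^k$ for an independent standard normal $Y''$. Since $Y'+\mathrm iY''$ is rotation invariant in the complex plane,

$$\mathrm E[\det(-\nabla^2Y)\mid Y=y]=\mathrm E(y+Y'+\mathrm iY'')^k=y^k.$$

By isotropy and the Kac–Rice formula [Azaïs & Wschebor 2009, Ch. 6],

$$\mathrm EQ=\mathrm{area}(\mathbb S^k)\,(2\pi)^{-(k+1)/2}\int_\tau^\infty y^ke^{-y^2/2}\,dy=\Pr(\chi^2_{k+1}>\tau^2).$$

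Finally, $\theta\le\frac12e^{-\tau^2/2}$ gives $\tau^2\le2\ell$, and $\Pr(\chi^2_{2j+2}>2\ell)=e^{-\ell}\sum_{i\le j}\ell^i/i!$. □

Through $\Psi$, the same bounds hold for $k$-sections and Borel subsets of the ball or simplex. The quantity (2) is exactly half the probability that $j+1$ iterations of the idealized Pure Adaptive Search [Zabinsky & Smith 1992] reach a level set of volume $2\theta$, when $f$ has an atomless distribution.

For the box we use different sections. For each coordinate $i$, draw independently a block number $b(i)$ uniformly from $\{1,\dots,k\}$ and a point $g_i$ uniformly from $\mathbb S^2$. A random *$k$-section* of the box is the map on the $k$-dimensional torus given by

$$\psi(t)_i=g_{i1}\cos t_{b(i)}+g_{i2}\sin t_{b(i)} .$$

Its distribution is invariant under shifts of $t$. Each $\psi(t)$ is uniform on $S$ and independent of $b$.

Consider one coordinate first, and take integrals and norms with respect to the uniform distribution on $[-1,1]$. Let $R_t$ be the self-adjoint transition operator from $g_{i1}$ to $g_{i1}\cos t+g_{i2}\sin t$, and let $s=|\sin t|>0$. By the addition theorem, the Legendre polynomial $P_r$ is an eigenfunction of $R_t$ with eigenvalue $P_r(\cos t)$. The inequality $|P_r(\cos t)|\le(1+r(r+1)s^2)^{-1/4}$ of [Martin 1963] yields

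$$\|R_th\|_2^2\le(1-s^2/3)\|h\|_2^2\ \text{ if }\textstyle\int h=0,\qquad \|R_th\|_2\le c_1s^{-1/2}\|h\|_{4/3}\ \text{ for all }h. \tag{3}$$

The second bound uses the Sobolev inequality on $\mathbb S^2$, by which $(1-\Delta)^{-1/4}$ is bounded from $L^{4/3}$ to $L^2$.

**LEMMA 2.** *For a probability density $\varphi$ on $[-1,1]$ put*

$$v=1-\Big(\int\sqrt\varphi\Big)^2,\qquad \omega=v+\tfrac14\,1_{\{\varphi>4\}}\log\varphi .$$

*If $c_0\le1$ is small enough and $\eta=\eta(t)=c_0s^3$, then $\|R_t(\sqrt\varphi\,(1-\eta+\eta e^\omega))\|_2\le1$.*

PROOF. We have $\int(\sqrt\varphi-1)^2\le2v$, and hence $\int_{\varphi>4}\varphi\le8v$. The function $h=\sqrt\varphi\,(e^\omega-1)$ satisfies

$$0\le h\le2v\sqrt\varphi+3\varphi^{3/4}1_{\{\varphi>4\}}.$$

Therefore $\int h\le26v$ and, by (3), $\|R_th\|_2\le c_2s^{-1/2}\sqrt v$. The mean zero part of $\sqrt\varphi$ has norm $\sqrt v$. Splitting $R_t(\sqrt\varphi+\eta h)$ into its mean and its mean zero part, we bound its squared norm by

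$$\big(\sqrt{1-v}+26\eta v\big)^2+\big(\sqrt{1-s^2/3}+c_2\eta s^{-1/2}\big)^2v\ \le\ 1-v\big(s^2/3-c_3\eta s^{-1/2}\big).$$

This is at most 1 if $c_0\le1/(3c_3)$. □

**THEOREM 2.** *There is an absolute constant $c\in(0,1]$ such that, for all $n$ and $k$, a random $k$-section of the box meets any Borel set $A$ with $m(A)\ge\theta=e^{-L}$ with probability at least*

$$\theta\,(cL/k)^{k/96}. \tag{4}$$

PROOF. We may assume that $m(A)=\theta$. The probability is at least $\theta$, so by taking $c\le1/40$ we may also assume that $\Lambda=L/(40k)\ge1$.

Factor the density $1_A/\theta$ as $\prod_i\varphi_i$, where $\varphi_i$ is the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$. (Put $\varphi_i=1$ where this is undefined.) Let $v_i(x)$ and $\omega_i(x)$ be the corresponding quantities of Lemma 2. Write $x=\psi(0)$, let $\mathrm E_A$ denote expectation given $x\in A$, and put

$$H(t)=\prod_i\Big(1-\eta(t_{b(i)})+\eta(t_{b(i)})e^{\omega_i(x)}\Big).$$

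Fix $b$ and $t$, and let $x'=\psi(t)$. The pairs $(x_i,x_i')$ are independent. Integrate them out of $H(t)\prod_i\sqrt{\varphi_i(x)\varphi_i(x')}$ in the order $i=n,\dots,1$. By Lemma 2 and Cauchy–Schwarz, each integration contributes a factor at most 1. It follows that

$$\mathrm E_AU\le1,\qquad\text{where } U=\int1_A(\psi(t))H(t)\,dt$$

and $dt$ is normalized Haar measure.

Let $Z=\int1_A(\psi(t))\,dt$. By shift invariance, $\theta\,\mathrm E_Ah(Z)=\mathrm E[Zh(Z)]$ for every $h\ge0$. So $Z>0$ almost surely given $x\in A$, and $\Pr(Z>0)=\theta\,\mathrm E_A(1/Z)$. By Cauchy–Schwarz,

$$Z^2\le U\int H(t)^{-1}dt=U\prod_{j=1}^kI_j,$$

where $I_j\le1$ is the integral over $t_j$ of the factors of $H^{-1}$ belonging to block $j$. Jensen's inequality now gives

$$\log\frac{\Pr(Z>0)}\theta\ \ge\ \frac12\sum_{j=1}^k\mathrm E_A\log\frac1{I_j}. \tag{5}$$

Next we show that the weights $\omega_i$ have a large sum. Put $a_i=1_{\{\varphi_i\le4\}}\log\varphi_i$. Given $x\in A$ and $x_1,\dots,x_{i-1}$, the expectation of $e^{a_i}$ is

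$$1+\int_{\varphi_i\le4}(\varphi_i-1)^2+\int_{\varphi_i\le4}(\varphi_i-1)\le1+18v_i .$$

Here the last integral is nonpositive, and $(\varphi_i-1)^2\le9(\sqrt{\varphi_i}-1)^2$ in the first. Thus $\mathrm E_A\exp\sum_i(a_i-18v_i)\le1$, so that $\sum a_i\le18\sum v_i+\log2$ with conditional probability at least $\frac12$. Almost everywhere on $A$ we have $L=\sum\log\varphi_i=\sum a_i+4\sum(\omega_i-v_i)$. Hence, with conditional probability at least $\frac12$,

$$\sum_i\omega_i(x)\ge(L-\log2)/18\ge2\Lambda k. \tag{6}$$

Fix an $x$ satisfying (6), and average over $b$. Let $\Sigma_j$ and $\mu_j$ be the sum and the maximum of the weights in block $j$, both 0 if the block is empty. The quantity $1-\eta+\eta e^\omega$ is at least $e^{\eta\omega}$, and also at least $\max(1,\eta e^\omega)\ge(\eta e^\omega)^{1/6}$. Integrating over $t_j$ gives

$$I_j\le c_4\Sigma_j^{-1/3}\qquad\text{and}\qquad I_j\le c_4e^{-\mu_j/6}. \tag{7}$$

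Suppose first that the $k$ largest weights (all of them, if $n<k$) have sum at least $\Lambda k$. Each is the only one of these in block $j$ with probability at least $1/(ek)$. So $\mathrm E\mu_j\ge\Lambda/e$.

Otherwise the remaining weights are each at most $\Lambda$ and have sum at least $\Lambda k$. Their contribution to $\Sigma_j$ has mean $M\ge\Lambda$ and variance at most $\Lambda M\le M^2$. By the Paley–Zygmund inequality, $\Sigma_j\ge\Lambda/2$ with probability at least $\frac18$.

In both cases (7) and $I_j\le1$ give

$$\mathrm E\log(1/I_j)\ge\max\{0,\tfrac1{24}\log\Lambda-c_5\}. \tag{8}$$

By (6) and (8), the right side of (5) is at least $\frac k4(\frac1{24}\log\Lambda-c_5)$. This proves (4). □

## 3. MULTI LEVEL METHODS ON SECTIONS

For a continuous function on a compact space, any two of the sets $C(x)$ are nested or disjoint. Call $C(x)$ a *floor* if the function is constant on it. Every $C(x)$ contains a floor, namely $C(z)$ for a point $z$ minimizing the function over $C(x)$. If there are finitely many local minima, the floors are just these points. We assume that $f$ has finitely many floors on $S$, as every polynomial does.

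Call a Borel set $A\subset S$ a *trap* if $x\in A$ implies $C(x)\subset A$. Basins, level sets and their components are traps. A local search started in a trap ends in it.

**LEMMA 3.** *If a section $\psi$ meets a trap $A$, then it maps some floor of $f\circ\psi$ into $A$.*

PROOF. Let $x=\psi(t)\in A$. The component of $\{f\circ\psi\le f(x)\}$ containing $t$ is mapped into $C(x)$, and it contains a floor. □

Let $w_k$ be the expected number of floors of $f\circ\psi$ for a random $k$-section $\psi$. Our hypothesis is that, for some $a\ge1$ and $D>1$,

$$w_k\le aD^k\qquad\text{for all }k\ge1. \tag{9}$$

It involves no Lipschitz constant or condition number, and it is unaffected by continuous, strictly increasing transformations of $f$.

**LEMMA 4.** *Every polynomial of degree at most $d$, where $d\ge3$, satisfies (9). One may take $(a,D)=(4,d-1)$ on an ellipsoid, $(4,2d-1)$ on a simplex, and $(1,4d^2)$ on a box.*

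PROOF. On a section of the ball, $g=f\circ\psi$ is a polynomial of degree at most $d$ on a sphere of dimension at most $k$. Its level sets have finitely many components. Hence any $r$ floors have disjoint neighbourhoods on whose boundaries $g$ exceeds its value on the floor. Every nearby function therefore has $r$ local minima.

Adding a small generic linear form makes these minima nondegenerate, so that they survive further perturbation of the polynomial and the sphere. A generic polynomial of degree $d$ has $2\sum_{i=0}^k(d-1)^i\le4(d-1)^k$ complex critical points on a generic quadric in $\mathbb C^{k+1}$ [Nie & Ranestad 2009]. This bounds $r$. For the simplex, replace $d$ by $2d$.

For the box, the critical set of $g$ on the torus is defined in $\mathbb R^{2k}$ by equations of degree at most $d$. It has at most $d(2d-1)^{2k-1}$ components [Milnor 1964]. Floors consist of critical points, and $g$ is constant on each critical component. So every floor contains such a component. □

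For $0<\theta<\frac12$ we now choose a section dimension $k(\theta)$, a probability $p(\theta)$ and a saving factor $\varepsilon(\theta)$. On an ellipsoid or simplex, put $\ell=\log(1/(2\theta))$, $j=\lfloor\ell/D^2\rfloor$, and

$$k(\theta)=2j+1,\qquad p(\theta)=\theta\,\ell^j/j!,\qquad \varepsilon(\theta)=6a\sqrt{D^2+\log(1/\theta)}\;\theta^{1/D^2}.$$

On a box, put $\delta=c(eD)^{-96}$ and

$$k(\theta)=\lfloor\delta\log(1/\theta)\rfloor,\qquad p(\theta)=\theta(eD)^{k(\theta)},\qquad\varepsilon(\theta)=ea\,\theta^\delta .$$

Here a 0-section is a single uniform point, and $w_0=1$.

For fixed $k$, the factors multiplying $\theta$ in (2) and (4) do not decrease as $\theta$ decreases. So Theorems 1 and 2 give, for every Borel set $A$,

$$\Pr(\text{a }k(\theta)\text{-section meets }A)\ \ge\ p(\theta)\min\{1,m(A)/\theta\}. \tag{10}$$

Moreover, (9) implies

$$w_{k(\theta)}/p(\theta)\ \le\ aD^{k(\theta)}/p(\theta)\ \le\ \varepsilon(\theta)/\theta. \tag{11}$$

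For the box this is immediate. In the other cases put $y=\ell/D^2\in[j,j+1)$, so that the middle term is $aD\,j!/(\theta y^j)$. The function $e^{-y}y^j$ decreases on this interval, and $r!\le e\sqrt r\,(r/e)^r$ for $r=j+1$. Hence $j!/y^j\le e\sqrt{1+y}\,e^{-y}$, which gives (11).

**Section Multistart**

Step 1. Set $i:=2$.

Step 2. Put $\theta_i=2^{-i}$ and draw $\lceil2/p(\theta_i)\rceil$ independent $k(\theta_i)$-sections.

Step 3. For each of these sections $\psi$, choose one point $t$ in every floor of $f\circ\psi$ and apply $P$ to $\psi(t)$.

Step 4. Set $i:=i+1$ and go to Step 2.

The method uses $D$, but not the volumes of the basins. Step 3 requires the solution of a problem in $O(\log(1/\theta_i))$ variables, to which we return in Section 4.

**THEOREM 3.** *Suppose that (9) holds, and let $A$ be a basin, or any other trap, with $m(A)\ge\theta$, where $0<\theta<\frac12$. The expected number of local searches until Section Multistart finds a local minimum in $A$ is*

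$$O\Big(\theta^{-1+1/D^2}\sqrt{\log(1/\theta)}\Big)$$

*on an ellipsoid or a simplex, and $O(\theta^{-1+\delta})$ on a box. The implied constants depend only on $a$ and $D$.*

PROOF. By (11), iteration $i$ starts at most $3E_i$ searches in expectation, where $E_i=\varepsilon(\theta_i)/\theta_i$. The ratios $E_{i+1}/E_i$ are at most 3, and at least a constant greater than 1 that depends only on $D$.

Let $i_0$ be the first $i$ with $\theta_i\le\theta$. By (10) and Lemma 3, each iteration $i\ge i_0$ fails to start a search in $A$ with probability at most $e^{-2}$. The iterations are independent, so the expected total is at most

$$3\sum_{i<i_0}E_i+3E_{i_0}\sum_{r\ge0}(3e^{-2})^r=O(E_{i_0}).$$

Since $\theta_{i_0}>\theta/2$, the result follows. □

Let us now show that no method has a better exponent under (9).

**THEOREM 4.** *Let $D>1$. For a sequence of values $\theta\to0$, there are continuous functions on balls which satisfy (9) with $a=2$ and have $\theta^{-1+1/D^2+o(1)}$ disjoint basins of volume $\theta$. Any method that obtains one local minimum per search needs at least $\theta^{-1+1/D^2+o(1)}$ searches in expectation for one of these basins.*

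PROOF. Let $\lambda=\frac12(1-D^{-2})$ and let $\tau$ be large. Put $n=\lfloor e^{\lambda\tau^2}/D\rfloor$ and $s=\tau/\sqrt{n+2}$. On the unit ball define

$$f(x)=-\max\Big\{0,\ \max_j\min\big\{x_j-s,\ \min_{i\ne j}(x_j-x_i)\big\}\Big\}.$$

The components of $\{f<0\}$ are the $n$ convex sets $A_j$ on which $x_j$ exceeds both $s$ and all other coordinates. On $A_j$ the function $f$ is convex, with the unit vector $e_j$ as its only minimum. So $A_j$ is a basin.

For $y<0$, the part of a section lying in $A_j\cap\{f\le y\}$ is an intersection of caps smaller than a hemisphere, and is therefore connected. So a section has one floor for each $A_j$ that it meets, and a single floor if it meets none.

A $k$-section can meet $A_j$ only if $X>\tau^2$, where $X$ is $n+2$ times the squared length of the projection of $e_j$ on the range of $G$. This variable is distributed as the conditional expectation of $\sum_{i\le\min(k+1,n+2)}\gamma_i^2$ given the direction of a standard normal vector $\gamma\in\mathbb R^{n+2}$. By Jensen's inequality, $\mathrm Ee^{\lambda X}\le(1-2\lambda)^{-(k+1)/2}=D^{k+1}$. Hence

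$$w_k\le1+nD^{k+1}e^{-\lambda\tau^2}\le2D^k .$$

To estimate the volumes we use the cap bound [Ball 1997]

$$\sigma\{z\in\mathbb S^q\mid z_1\ge h\}\le e^{-(q+1)h^2/2}\qquad(0\le h\le1/\sqrt2). \tag{12}$$

Since $\tau^4=o(n)$, we have $m\{x_1>s\}=e^{-(1+o(1))\tau^2/2}$. By (12), $m\{x_1>s,\ x_2>s\}\le e^{-\tau^2}$, and $ne^{-\tau^2}\le e^{-(1+D^{-2})\tau^2/2}$ is negligible in comparison. So the $A_j$ have common volume $\theta=e^{-(1+o(1))\tau^2/2}$, and $n=\theta^{-1+1/D^2+o(1)}$.

The searches that first end in the various $A_j$ have distinct indices. For some $j$ the expected index is thus at least $n/2$. □

The estimates (10) and (11) also restrict the geometry of $f$ itself.

**THEOREM 5.** *If (9) holds and $0<\theta<\frac12$, then $m\{x\in S\mid m(C(x))\le\theta\}\le\varepsilon(\theta)$.*

PROOF. For each floor of $f$, take the union of all sets $C(x)$ of volume at most $\theta$ that contain it. This is a countable increasing union, so it is a trap of volume at most $\theta$. Two such unions are equal or disjoint. Let $A_1,\dots,A_r$ be the distinct ones. They cover the set in question. By Lemma 3, a section has at least as many floors as the number of $A_i$ that it meets. So (10) gives

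$$w_{k(\theta)}\ge\frac{p(\theta)}\theta\sum_im(A_i), \tag{13}$$

and (11) completes the proof. □

In particular, let $f$ be a polynomial of degree $d\ge3$ on a ball. A level set $\{f\le y\}$ may have exponentially many components. Yet those of volume at most $\theta$ have total volume at most

$$24\sqrt{d^2+\log(1/\theta)}\;\theta^{1/(d-1)^2},$$

whatever the dimension. The dimension free estimates of [Nazarov et al. 2001] concern the volume of a whole level set, not its division into components. The closest earlier argument known to us is in [Kane 2011], where Gaussian surface area is bounded by counting zeros on random circles.

We conclude this section with a linkage method for a given uniform sample $x_i=\Psi(z_i)$, $i=1,\dots,N$, on an ellipsoid or a simplex, where the $z_i$ are uniform on $\mathbb S^q$. The points are linked to one common section.

**Multi Level Section Linkage**

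Step 1. Draw a $K$-section independently of the sample, and let $V$ be the subspace defining it. Apply $P$ to the image of one point in each of its floors.

Step 2. For $i=1,\dots,N$, consider the set $\{f\circ\Psi\le f(x_i)\}$ on the unit sphere of $V+\mathbb Rz_i$. Apply $P$ to $x_i$ unless the component containing $z_i$ meets $V$.

**THEOREM 6.** *Let $S$ be an ellipsoid or a simplex, let (9) hold, and let $K\ge4$. With probability 1, Multi Level Section Linkage finds a local minimum in every $C(x_i)$, and hence every local minimum whose basin contains a sample point. The probability that $P$ is applied to a given sample point is at most*

$$7a\sqrt{D^2+K}\;e^{-K/(8D^2)} .$$

*For $K=\max\{4,\lfloor\log N/(2\log D)\rfloor\}$, the expected number of local searches is $O(N^{1-\beta})$, where $\beta>0$ and the implied constant depend only on $a$ and $D$.*

PROOF. If $x_i$ is skipped, then the common section meets the trap $C(x_i)$. Lemma 3 gives the first assertion.

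If $K\ge q$, every point is skipped. Otherwise let $G$ be a standard normal $(q+1)\times(K+2)$ matrix whose first column has direction $z_i$ and whose other columns span $V$. Put $g(u)=f(\Psi(Gu/\|Gu\|))$ on $\mathbb S^{K+1}$, and write $C_g(u)$ for its level set components. Let $T$ be the set of $u$ for which $C_g(u)$ misses the hyperplane $u^\perp$. The point $x_i$ is used exactly when the first unit vector lies in $T$. By rotation invariance, this has probability $\mathrm E\sigma(T)$.

Put $\theta=e^{-(K+2)/8}<\frac12$, so that $k(\theta)\le K+1$. By (9), $g$ almost surely has finitely many floors. By Theorem 1, the argument for (13) applies to $g$ on $\mathbb S^{K+1}$. On averaging over $G$, the mean number of floors of $g$ on a random great $k(\theta)$-sphere becomes $w_{k(\theta)}$. Hence

$$\mathrm E\,\sigma\{u\mid\sigma(C_g(u))\le\theta\}\le\varepsilon(\theta).$$

It remains to bound the measure of $T'=\{u\in T\mid\sigma(C_g(u))>\theta\}$. If $u\in T$, then by connectedness all of $C_g(u)$ has positive inner product with $u$. Fix $v$, and consider the points $u\in T'$ with $v\in C_g(u)$. Their components are nested, so any two of these points have positive inner product. They therefore form a set of diameter at most $\pi/2$.

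Among spherical sets of given diameter less than $\pi$, a cap has the largest measure (see [Böröczky & Sagmeister 2020]). So by (12) this set has measure at most $e^{-(K+2)/4}=\theta^2$. The relation $v\in C_g(u)$ is closed, because a Hausdorff limit of continua is a continuum. Fubini's theorem gives $\theta\,\sigma(T')\le\theta^2$.

Thus $\mathrm E\sigma(T)\le\varepsilon(\theta)+\theta$, which yields the stated probability. Step 1 starts at most $aD^K$ searches in expectation. For the given $K$ this is $O(\sqrt N)$, and the last assertion follows. □

## 4. COMPUTER IMPLEMENTATION

So far we have counted local searches only. We now show that for polynomials the work on the sections does not cancel the saving.

Let $f$ have degree at most $d$, where $d\ge3$, and let it be accessible only through its values. Let $S$ be the unit ball, the standard simplex or the cube. We use exact real arithmetic, in which drawing a normal variable or extracting a specified real root of a univariate polynomial counts as one operation. The work done inside $P$ is not included.

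On a $k$-section, $f\circ\psi$ is a trigonometric polynomial of degree at most $2d$ in each of at most $k$ angles. It is determined by its values on a grid of at most $(4d+1)^k$ points. Linear algebra then expresses it as a polynomial in at most $2k$ Cartesian coordinates. Its critical set is the zero set of a single sum of squares of degree $O(d)$.

For such an algebraic set, $d^{O(k)}$ points meeting every connected component can be computed in $d^{O(k)}$ operations [Basu et al. 2006, Ch. 12–13]. As in Lemma 4, each floor contains a critical component. So we may use all these points in Step 3.

Consequently there is an absolute constant $B$ such that a $k$-section, $k\ge1$, costs at most $d^{Bk}$ evaluations, $d^{Bk}$ local searches and $nd^{Bk}$ operations. Run Section Multistart with $a=1$ and $D=d^B$. The second inequality of (11) then bounds each of these costs, and the proof of Theorem 3 applies unchanged. We have proved the following theorem.

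**THEOREM 7.** *There is an absolute constant $B'$ with the following property. Let $f$ be a polynomial of degree at most $d$, $d\ge3$, on the unit ball, the standard simplex or the cube, and put $\alpha=1-d^{-B'}$. In the above model, Section Multistart can be implemented so that it finds a local minimum in any given trap of volume at least $\theta<\frac12$ with $O(\theta^{-\alpha})$ local searches in expectation. Outside these searches it uses $O(\theta^{-\alpha})$ function evaluations and $O(n\theta^{-\alpha})$ operations in expectation. The implied constants depend only on $d$.* □

A level set is a trap. So even without local searches, a point in a level set of volume $\theta$ is produced with $O(\theta^{-\alpha})$ evaluations, where Pure Random Search needs $1/\theta$.

Multi Level Section Linkage can be implemented in the same way. Step 2 amounts to deciding whether $z_i$ is connected, within its level set, to one of the points chosen in Step 1. This is a connectivity question for a semialgebraic set in $K+2$ variables, which the roadmap algorithm decides [Basu et al. 2006, Ch. 16]. For fixed $d$ and $K$, each sample point thus costs $O(1)$ evaluations and $O(n)$ operations. By Theorem 6, the expected fraction of points from which a search is started can be made arbitrarily small by a choice of $K$ that does not involve $n$.

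Some limitations should be recorded. Basins cannot be replaced by regions of attraction in Theorem 3. Under gradient flow, the quartic $\sum_i(x_i^2-\frac14)^2$ on the cube has $2^n$ regions of attraction of volume $2^{-n}$, and each requires its own search. The functions of Theorem 4 are not polynomials, and we do not know the best exponent for polynomials of a given degree. The exponent for the box has not been optimized, and we have no analogue of Theorem 6 there. Finally, we have not tested the methods numerically, and the exact algebraic subroutines would have to be replaced in a practical code.
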